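# HOW MANY INFLUENCE SCORES IS CURVATURE WORTH? SHARP BOUNDS FOR VALIDATION-AWARE DATA SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Curvature-aware data selection samples each training example in proportion to the length of its influence vector under the validation Hessian. Scalar influence sampling replaces this Hessian by a rank-one matrix and can be worse. We ask how many scalar scores per example close the gap, and we determine the minimax answer as the number $n$ of examples grows. With one score, the best rule inflates the design objective by a factor $(1/\pi+o(1))\log n$. With two scores the factor drops to $\pi/2$, and with $k\ge2$ scores it is $\Gamma(\frac{k-1}2)\Gamma(\frac{k+1}2)/\Gamma(\frac k2)^2$. The upper bounds hold for every dimension and every positive semidefinite Hessian. The lower bounds allow adaptive queries and arbitrary post-processing. We further show that $k$ scores lose at most a factor $1+1/(2k-3)$ under any convex constraints on the design. This determines, to within one, the number of scores needed for any prescribed accuracy.

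## 1 INTRODUCTION

Influence-based data selection usually assigns one number to each training example: the derivative of a validation loss with respect to the weight of that example (Koh & Liang, 2017). Optimal subsampling theory asks for more. Its inclusion probabilities depend on a norm of the whole influence vector (Wang et al., 2018; Ting & Brochu, 2018; Kolossov et al., 2023).

Anonymous (2027) places the two approaches in one framework. Curvature-Aware Influence Sampling (CAIS) measures influence vectors with the validation Hessian. Influence Function Based Sampling (IFS) measures them with the outer product of the validation gradient. That paper proves that IFS is never better for its risk surrogate and gives an example where IFS is strictly worse. The comparison sets rank one against full rank and leaves the intermediate cases open. *How many scalar influence scores does it take to do the work of the Hessian?*

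**Our contributions** We find the minimax cost of designing from $k$ scores for every fixed $k$, including the constant (Theorem 1). One score has unbounded cost, while two suffice in every dimension. We then handle probability floors, caps and all other convex constraints at the price of at most one additional score (Theorem 2), and transfer this guarantee to the validation risk after retraining (Corollary 1). Finally, we show that in a correctly specified model IFS already sees the curvature, through a single random sample. Scoring against the two halves of the validation set separately supplies the second sample (Proposition 2).

Table 1: Worst-case expected design objective, relative to the full-curvature design.

| Scores per example | 1 | 2 | 3 | 4 | 8 |
|---|---|---|---|---|---|
| Minimax value as $n\to\infty$, budget constraint | $\sim\frac1\pi\log n$ | $\pi/2$ | $4/\pi$ | 1.178 | 1.074 |
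| Upper bound, any convex constraints | – | 2 | $4/3$ | 1.200 | 1.077 |

## 2 PRELIMINARIES

Let $\hat\theta\in\mathbb R^d$ minimize the training risk $\frac1n\sum_i\ell(Z_i;\theta)$, with Hessian $H\succ0$. Let $v$ and $V\succeq0$ be the gradient and Hessian of the validation risk $F_{\rm val}$ at $\hat\theta$. We write $q$ for inclusion probabilities and reserve $\pi$ for the number.

### 2.1 Influence Scores

Define
$$u_i:=-H^{-1}\nabla\ell(Z_i;\hat\theta),\qquad a_i:=u_i^\top Vu_i,\qquad r_i:=\sqrt{a_i},\qquad T:=\sum_ir_i,$$
and assume $T>0$. A *probe* $g\in\mathbb R^d$ returns the scores $(g^\top u_i)_{i\le n}$. These are the usual influence scores for a target loss with gradient $g$. IFS uses the single probe $g=v$.

A *$k$-score rule* is a randomized algorithm that submits $k$ probes, possibly adaptively, and outputs a design. It may know $n$, $\hat\theta$, $H$, $V$ and the validation data. It has no other access to the training examples.

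### 2.2 Poisson Designs and the Risk Surrogate

A design $q$ includes example $i$ independently with probability $q_i$ and gives it weight $1/q_i$. Let $\mathcal R(q)$ be the expected validation risk after weighted retraining. Anonymous (2027) derives the surrogate
$$\widetilde{\mathcal R}(q)=F_{\rm val}(\hat\theta)+\frac{S(q)-\sum_ia_i}{2n^2},\qquad S(q):=\sum_i\frac{a_i}{q_i},\tag{1}$$
where $0/0:=0$. CAIS minimizes $S$ over
$$\mathcal P_\alpha(B):=\Big\{q\in[\alpha,1]^n:\sum_iq_i\le B\Big\},\qquad \alpha=cB/n,\quad 0<c<1,\quad B\le n.$$

Under the budget constraint alone, write $q=Bp$ for a probability vector $p$. The optimum is $p_i=r_i/T$, and the *inefficiency* of $p$ is
$$\rho(p):=S(p)/T^2\ge1.$$
This is the factor by which $p$ must enlarge its budget to match the curvature-aware value of $S$.

## 3 METHOD

Our rules use independent *Gaussian probes* $g_1,\dots,g_k\sim N(0,V)$ and the combined scores
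$$y_i:=\Big(\sum_{l=1}^k(g_l^\top u_i)^2\Big)^{1/2}.\tag{2}$$
For small $k$, many of the $y_i^2/k$ are poor estimates of $a_i$. We therefore analyze the design directly, without requiring accurate coefficients. Expectations are over the probes unless stated otherwise, and all proofs are in Appendix A.

### 3.1 Minimax Inefficiency of $k$ Scores

**Two or more scores** For $k\ge2$, take
$$p_i=\frac{y_i}{\sum_jy_j}.\tag{3}$$

**One score** For $k=1$, an important example receives a score near zero so often that $\mathbb E[1/y_i]=\infty$. We guard against this by using ranks. Sort the $y_i$ in decreasing order, breaking ties arbitrarily. For $n\ge2$, put $h_n=\sum_{j\le n}1/j$ and $\epsilon=h_n^{-1/2}$, and take
$$p_i=\frac{1-\epsilon}{h_n\operatorname{rank}(i)}+\epsilon\,\frac{y_i}{\sum_jy_j}.\tag{4}$$

Let $\Lambda_k(n)$ be the infimum over $k$-score rules of the supremum of $\mathbb E\rho(p)$ over all $d$, $V$ and $u_1,\dots,u_n$. Define
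$$C_k:=\frac{\Gamma(\frac{k-1}2)\,\Gamma(\frac{k+1}2)}{\Gamma(\frac k2)^2},\qquad k\ge2.$$

**Theorem 1 (The value of $k$ scores).** *As $n\to\infty$,*
$$\Lambda_1(n)=\Big(\frac1\pi+o(1)\Big)\log n,\qquad \Lambda_k(n)\to C_k\quad\text{for each fixed }k\ge2.$$
*Rule (4) attains the first rate. For $k\ge2$, rule (3) satisfies $\mathbb E\rho(p)\le C_k$ on every dataset.*

Since $y_i^2=u_i^\top(\sum_lg_lg_l^\top)u_i$, every dataset admits a matrix of rank at most two that replaces $V$ with inefficiency at most $\pi/2$. No spectral decay is needed.

The lower bound survives both side information and the constraints of CAIS.

**Proposition 1 (Robustness of the lower bound).** *Fix $k\ge2$ and $\varepsilon>0$. Allow the rule, before probing, to receive $o(n)$ bits computed arbitrarily from the entire dataset. For large $n$, its worst-case expected inefficiency is still at least $C_k-\varepsilon$. There is also $c_0>0$ such that the same bound holds for $\mathbb ES(q)/\min_{\mathcal P_\alpha(B)}S$, for rules with output in $\mathcal P_\alpha(B)$, whenever $c\le c_0$, $B\le c_0n$, and $n$ is large and even.*

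The hard instances have $d=\lceil\log^2n\rceil$. The side information can therefore contain the whole covariance matrix of the influence vectors to high precision.

### 3.2 Constrained Designs and Validation Excess Risk

Practical designs also face floors, caps, token budgets and source quotas. All of these are convex constraints. We treat them together by substituting $y_i^2$ for $a_i$ in the design problem.

**Theorem 2 (Arbitrary convex constraints).** *Let $k\ge2$, let $K\subset(0,\infty)^n$ be nonempty, compact and convex, and let $\hat q$ minimize $\sum_iy_i^2/q_i$ over $K$. On every dataset,*
$$\mathbb E\,S(\hat q)\le\Big(1+\frac1{2k-3}\Big)\min_{q\in K}S(q).$$

The inequality $\Gamma(x+1)/\Gamma(x+\frac12)>\sqrt{x+1/4}$ for $x\ge0$ (Watson, 1959), taken at $x=(k-1)/2$, gives $C_k>1+1/(2k-2)$. Hence, to guarantee a factor $1+\varepsilon$ for all datasets and all such $K$,
$$k>\frac1{2\varepsilon}+1\ \text{ is necessary},\qquad k\ge\frac1{2\varepsilon}+\frac32\ \text{ is sufficient}.$$

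We next pass to the actual risk, in the regularized setting of Anonymous (2027, Proposition 9).

**Corollary 1 (Risk after retraining).** *Add an unweighted penalty $\frac\lambda2\|\theta\|^2$, with $\lambda>0$, to the full and sampled training objectives, and include it in $H$. Suppose that every training and validation loss is convex and twice differentiable, with $\|\nabla\ell\|\le G$, $\|\nabla^2\ell\|_F\le G$ and $G$-Lipschitz Hessian. Take $K=\mathcal P_\alpha(B)$ with $B\ge1$, and put $\bar a=\frac1n\sum_ia_i$. Then for $k\ge2$,*
$$\mathbb E\,\mathcal R(\hat q)-\inf_{q\in K}\mathcal R(q)\le\frac{\bar a}{2(2k-3)B}+O\Big(\frac{\|v\|}B+B^{-3/2}\Big).$$
*The implied constant depends only on $c$, $\lambda$ and $G$.*

When $v\to0$, any sequence $k\to\infty$ retains the $o(B^{-1})$ guarantee of CAIS, however fast $n$ and $d$ grow.

### 3.3 Connection to Influence Function Based Sampling

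For a correctly specified negative log-likelihood, the per-example gradient at the true parameter has mean zero, and its covariance equals the population Hessian. A validation gradient is then approximately a multiple of a Gaussian probe.

**Proposition 2 (Validation gradients as probes).** *Fix $d$, $k$, $\theta^\circ$ and $V\succ0$, and use this $V$ to define $r_i$ and $\rho$. Suppose validation examples are i.i.d., with $\mathbb E\nabla\ell(Z;\theta^\circ)=0$, $\operatorname{Cov}\nabla\ell(Z;\theta^\circ)=V$, and uniformly Lipschitz gradients. Split them into $k$ shards of size $m\to\infty$. Consider deterministic training sets with $\sqrt m\,\|\hat\theta-\theta^\circ\|\to0$ and $\max_ir_i\le AT/n$ for a fixed $A$. Let $g_l$ be $\sqrt m$ times the mean gradient of shard $l$ at $\hat\theta$.*

*Then $(g_1,\dots,g_k)$ converges in law to independent Gaussian probes. For $k\ge2$ and fixed $c\in(0,1)$, the design $p_i=c/n+(1-c)y_i/\sum_jy_j$, taken to be uniform if $y=0$, satisfies*
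$$\limsup_{m\to\infty}\mathbb E\rho(p)\le\frac{C_k}{1-c}.$$

In this regime, two half-set gradients give a bound close to $\pi/2$ without any computation of $V$. IFS corresponds to $k=1$ with a floor. With one Gaussian probe, no choice of floor matches the rank rule.

**Proposition 3 (A floor does not replace ranking).** *For one Gaussian probe and any $c_n\in[0,1]$, let $p_i=\max\{c_n/n,\kappa y_i\}$, with $\kappa$ chosen so that $\sum_ip_i=1$. The worst-case value of $\mathbb E\rho(p)$ is at least $(2/\pi-o(1))\log n$.*

### 3.4 Computation of the Sampling Design

Exact Gaussian probes do not require correct specification. A Gauss–Newton estimate has the form $V=\frac1m\sum_jh_jh_j^\top$, where each $h_j$ is the gradient of a pseudo-labelled validation loss. For independent standard normal $\gamma_j$, the vector $g=m^{-1/2}\sum_j\gamma_jh_j$ has law $N(0,V)$. It is the gradient of one randomly weighted validation loss.

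Each probe then needs one solve $H^{-1}g$ and one directional derivative of each training loss. No per-example gradient is stored. We do not analyze errors in the solve. If a fixed damped or structured matrix replaces $H$, the upper bounds in Theorems 1 and 2 apply to the coefficients defined by that matrix.

## 4 RELATED WORK

**Optimal subsampling design** The square-root rule appears, with various metrics, in Wang et al. (2018), Ting & Brochu (2018) and Kolossov et al. (2023). The closest work is Anonymous (2027), which gives two bounds for inexact coefficients. Its Proposition 12 requires uniform relative accuracy, and with Gaussian probes it yields a factor $1+\varepsilon$ from $O(\varepsilon^{-1}\log n)$ scores. Its Eq. A.95 yields surrogate excess risk $O(\bar a/(cB\sqrt k))$. Theorem 2 removes the logarithm from the first bound. In the second, it removes the dependence on the floor and improves $k^{-1/2}$ to $k^{-1}$.

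**Random probes and row norms** Random probing of curvature is a standard device (Hutchinson, 1989; Martens et al., 2012). Drineas et al. (2012) estimate all row norms with a logarithmic number of projections. Clarkson & Woodruff (2015, Theorem 15) show that one or a few Gaussian projections can serve for row sampling, at the cost of polynomial oversampling. Their criterion is a success probability. For the expected-variance criterion, we obtain constant oversampling and matching lower bounds. Hu et al. (2026) show that sketching before inversion requires, in the worst case, a size governed by the effective dimension. Our probes act on vectors to which the inverse has already been applied.

**Allocation from a small pilot** Rule (3) is a plug-in Neyman allocation, whose small-pilot behavior has been studied since Sukhatme (1935). For two independent normal arms, Cai & Rafi (2024, Section 3) express its variance through $\mathbb E\sqrt{F_{k,k}}$, which equals $C_k$. The constant itself is thus known for this rule with independent estimates. Our additions are arbitrary correlation, optimality among all adaptive rules, the one-score case, and general constraints.

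**Techniques** Inverse-rank sampling is used heuristically in prioritized replay (Schaul et al., 2016), and mixing proposals follows Hesterberg (1995). The proof of Theorem 2 combines the variational norms of Micchelli et al. (2013) with a degrees-of-freedom argument in the spirit of Stein (1981). The lower bounds use the classical method of nearly scale-invariant priors.

## 5 CONCLUSION

For choosing inclusion probabilities, the validation Hessian can be replaced by a number of scalar scores that depends only on the desired accuracy. The second score reduces the minimax inefficiency from $\frac1\pi\log n$ to $\pi/2$, and about $1/(2\varepsilon)$ scores reduce it to $1+\varepsilon$. The guarantees are in expectation, and we report no experiments. As for CAIS, the transfer to actual risk is informative only when the validation gradient is small. The exact minimax constant over all convex classes remains open. It lies between $C_k$ and $1+1/(2k-3)$.

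## A SUPPORTING RESULTS AND PROOFS

Appendix A.1 fixes notation. Appendices A.2 and A.3 prove Theorem 1 and Proposition 1. Appendices A.4 and A.5 prove Theorem 2 and Corollary 1. Appendix A.6 proves Propositions 2 and 3.

### A.1 Setup

For Gaussian probes, $r_i=0$ implies $y_i=0$ almost surely, so we omit such indices from sums weighted by $r_i$ or $y_i$. For the other indices, put
$$\xi_i:=(g_l^\top u_i/r_i)_{l\le k}\sim N(0,I_k),\qquad X_i:=\|\xi_i\|=y_i/r_i.$$
Each $X_i$ has the $\chi_k$ law. Its density $f$ and moments satisfy
$$\mathbb EX^s=2^{s/2}\frac{\Gamma(\frac{k+s}2)}{\Gamma(\frac k2)}\quad(s>-k),\qquad \sup f=f(0)=\mathbb EX=\sqrt{2/\pi}\quad(k=1).$$
In particular, $\mathbb EX\cdot\mathbb EX^{-1}=C_k$ for $k\ge2$. For each pair $i,j$, there is $b\in[-1,1]$ such that
$$\xi_j=b\,\xi_i+\sqrt{1-b^2}\,\zeta,\qquad\zeta\sim N(0,I_k)\text{ independent of }\xi_i.\tag{A.1}$$

### A.2 Upper bounds in Theorem 1

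**Two or more scores** Rule (3) gives $S(p)=\sum_{i,j}r_ir_jX_j/X_i$. By (A.1) and rotation invariance, $\mathbb E[X_j\mid\xi_i]=\phi(X_i)$, where
$$\phi(x)=\mathbb E\big\|bxe_1+\sqrt{1-b^2}\,\zeta\big\|.$$
This function is even and convex, hence nondecreasing on $[0,\infty)$. Since $1/x$ is decreasing, Chebyshev's association inequality gives
$$\mathbb E[X_j/X_i]\le\mathbb E\phi(X_i)\,\mathbb EX_i^{-1}=C_k.$$
Summing over $i,j$ yields $\mathbb ES(p)\le C_kT^2$. □

**One score** We split the contribution of example $i$ according to whether $X_i>\epsilon$.

On $\{X_i>\epsilon\}$, use the second term of (4). Equation (A.1) gives $\mathbb E[X_j\mid\xi_i]\le X_i+1$, and $f\le1$ gives $\mathbb E[X_i^{-1};X_i>\epsilon]\le1+\log(1/\epsilon)$. Therefore
$$\sum_i\mathbb E\Big[\frac{a_i}{p_i};X_i>\epsilon\Big]\le\frac1\epsilon\sum_{i,j}r_ir_j\,\mathbb E\Big[\frac{X_j}{X_i};X_i>\epsilon\Big]\le\frac{2+\log(1/\epsilon)}\epsilon\,T^2.\tag{A.2}$$

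On $\{X_i\le\epsilon\}$, use the first term and $\operatorname{rank}(i)\le\#\{j:y_j\ge y_i\}$:
$$\sum_i\mathbb E\Big[\frac{a_i}{p_i};X_i\le\epsilon\Big]\le\frac{h_n}{1-\epsilon}\sum_{i,j}r_i^2\,\mathbb P(y_j\ge y_i,\ X_i\le\epsilon).\tag{A.3}$$
If $r_j\ge r_i$, the summand is at most $\epsilon r_i^2\le\epsilon r_ir_j$.

Now suppose $r_j<r_i$. The event $y_j\ge y_i$ says that $g^\top(u_i+u_j)$ and $g^\top(u_i-u_j)$ have nonpositive product. These centered Gaussians have positive variances, and their correlation is
$$\frac{r_i^2-r_j^2}{\sqrt{(r_i^2+r_j^2)^2-4(u_i^\top Vu_j)^2}}\ge\frac{r_i^2-r_j^2}{r_i^2+r_j^2}=\cos\Big(2\arctan\frac{r_j}{r_i}\Big).$$
By Sheppard's formula, the probability of opposite signs is the arccosine of the correlation divided by $\pi$. The summand is thus at most $\frac2\pi r_ir_j$.

Since $\sum_{r_j<r_i}r_ir_j\le T^2/2$, adding (A.2) and (A.3) gives
$$\mathbb E\rho(p)\le\frac{h_n}{1-\epsilon}\Big(\frac1\pi+\epsilon\Big)+\frac{2+\log(1/\epsilon)}\epsilon=\frac{\log n}\pi+O\big(\sqrt{\log n}\,\log\log n\big).\qquad\square$$

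### A.3 Lower bounds in Theorem 1 and Proposition 1

We bound the average inefficiency over a random dataset. By conditioning on the rule's random seed, we may assume that the rule is deterministic.

**The instances** Let $R>1$ and $L=\log R$. Put $w(s)=\frac12(1-s)^{-1/2}$ on $[0,1)$ and $w=0$ elsewhere, so that $\int w=1$. Let $N=\lfloor n/2\rfloor$, and draw $\sigma_1,\dots,\sigma_N$ independently from the density
$$\kappa\,\sigma^{-2}\,w(L^{-1}\log\sigma),\qquad1\le\sigma<R,$$
where $\kappa$ is the normalizing constant. Their mean is $M=\kappa L\ge1$.

Take $d=\lceil\log^2n\rceil$, which exceeds $k$ for large $n$, and independent $\zeta_i\sim N(0,I_d)$. Set $u_{2i-1}=-u_{2i}=\sigma_i\zeta_i$, and $u_n=0$ if $n$ is odd. These are the influence vectors for $\ell(Z;\theta)=\frac12\|\theta-Z\|^2$ with training points $Z_i=u_i$ and validation point $0$. Here $\hat\theta=v=0$ and $H=V=I$, so these quantities reveal nothing about $(\sigma,\zeta)$.

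**Adaptivity does not help** By Gram–Schmidt, we may assume that the probes are orthonormal. A probe in the span of earlier ones is replaced by a new direction, which only adds information.

Given $\sigma$ and the first $l-1$ answers, the projections of the $\zeta_i$ orthogonal to $g_1,\dots,g_{l-1}$ are independent standard Gaussians on that subspace. This follows by induction, because each probe is determined by the earlier answers. Hence, given $\sigma$, the answers $z_{il}=\sigma_ig_l^\top\zeta_i$ are independent $N(0,\sigma_i^2)$.

It follows that the pairs $(\sigma_i,z_i)$ are i.i.d., with a law that does not depend on the rule. The output $p$ is a function of $z$. Define
$$m_i:=\mathbb E[\sigma_i^2\mid z]=\mathbb E\big[\sigma_i^2\mid\|z_i\|\big],\qquad J:=\mathbb E\sqrt{m_1}\ge1.$$

**Lemma A.1 (Cost of the unknown scale).** *As $R\to\infty$, $\liminf(J/M)^2\ge C_k$ for $k\ge2$, and $\liminf(J/M)^2/L\ge1/\pi$ for $k=1$.*

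*Proof.* Let $A_0(y)$ be the density of $\|z_1\|$, and let $A_2(y)=A_0(y)\,\mathbb E[\sigma_1^2\mid\|z_1\|=y]$. For $j\in\{0,2\}$,
$$A_j(y)=\kappa\int\sigma^{j-3}f(y/\sigma)\,w(L^{-1}\log\sigma)\,d\sigma.$$
Write $y=e^{Ls}$ and substitute $x=y/\sigma$. This gives $A_0=\kappa y^{-2}I_+(s)$ and $A_2=\kappa I_-(s)$, where
$$I_\pm(s):=\int_0^\infty x^{\pm1}f(x)\,w(s-L^{-1}\log x)\,dx.$$
Since $J=\int\sqrt{A_0A_2}\,dy$ and $M=\kappa L$,
$$J/M\ge\int_0^1\sqrt{I_+(s)I_-(s)}\,ds.\tag{A.4}$$

For $s\in(0,1)$, Fatou's lemma gives $\liminf I_\pm(s)\ge w(s)\,\mathbb EX^{\pm1}$. For $k\ge2$, a second application in (A.4) gives $\liminf J/M\ge\sqrt{C_k}\int w=\sqrt{C_k}$.

For $k=1$, a further substitution gives $I_-(s)/L=\int_0^1f(e^{L(s-t)})w(t)\,dt$. Its lower limit is at least $f(0)\int_s^1w=f(0)\sqrt{1-s}$. Hence
$$\liminf\frac{I_+(s)I_-(s)}L\ge\frac2\pi\,w(s)\sqrt{1-s}=\frac1\pi,$$
and Fatou's lemma in (A.4) finishes the proof. □

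**From the scalar problem to the design** Fix $\eta\in(0,\frac12]$ and put $\beta=(1-\eta)/(1+\eta)^3$. Let $\mathcal E$ be the event that $|\|\zeta_i\|^2/d-1|\le\eta$ for all $i$ and that $\sum_i\sigma_i\le(1+\eta)NM$. The standard chi-square and Chernoff bounds give
$$\mathbb P(\mathcal E^c)\le2Ne^{-d\eta^2/8}+e^{-\eta^2N/(3R)}.\tag{A.5}$$

Let $P_i=p_{2i-1}+p_{2i}$. Since $1/p_{2i-1}+1/p_{2i}\ge4/P_i$, on $\mathcal E$ we have
$$\rho(p)\ge\frac\beta{(NM)^2}\sum_i\frac{\sigma_i^2}{P_i}.$$

Let $\tau_i$ be the point of $[1,R]$ nearest to $NJP_i$, and put $Q=\sum_i(\sigma_i^2/\tau_i+\tau_i)$. Moving $\tau$ towards $\sigma_i\in[1,R]$ decreases $\sigma_i^2/\tau+\tau$. Together with $\sum_iP_i\le1$, this gives $Q\le(NJ)^{-1}\sum_i\sigma_i^2/P_i+NJ$. Consequently,
$$\rho(p)\ge\beta\Big(\frac JM\Big)^2\Big(\frac Q{NJ}-1\Big)\quad\text{on }\mathcal E.\tag{A.6}$$
Each $\tau_i$ is a function of $z$, so
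$$\mathbb E[Q\mid z]=\sum_i\Big(\frac{m_i}{\tau_i}+\tau_i\Big)\ge2\sum_i\sqrt{m_i}.\tag{A.7}$$

**Completion of Theorem 1** Equation (A.7) gives $\mathbb EQ\ge2NJ$, and always $Q\le2NR^2$. By (A.6),
$$\mathbb E\rho(p)\ge\beta\,(J/M)^2\big(1-2R^2\,\mathbb P(\mathcal E^c)\big).$$
Take $R=n/\log^2n$. Then $L\sim\log n$, and (A.5) gives $R^2\,\mathbb P(\mathcal E^c)\to0$. Apply Lemma A.1 and let $\eta\downarrow0$. This proves both lower bounds. □

**Proof of Proposition 1** By Lemma A.1, we can fix $R$ and $\eta$, independently of $n$, so that $\beta(1-\eta)(J/M)^2>C_k-\varepsilon/2$.

Given $z$, the summands of $Q$ are independent and lie in $[0,2R^2]$. The variables $\sqrt{m_i}\in[1,R]$ are i.i.d. with mean $J$. Equation (A.7) and two applications of Hoeffding's inequality give
$$\mathbb P\big(Q<(2-\eta)NJ\big)\le2e^{-\gamma N}$$
for every deterministic rule, with $\gamma=\gamma(R,\eta)>0$.

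Each fixed string of side information defines one such rule. By a union bound, with probability tending to one, $\mathcal E$ holds and $Q\ge(2-\eta)NJ$ for all $2^{o(n)}$ strings simultaneously. Equation (A.6) proves the first claim.

For even $n$, the $r_i$ lie within a factor $2R$ of one another on $\mathcal E$. With $c_0=1/(2R)$, the design $(Br_i/T)_i$ then belongs to $\mathcal P_\alpha(B)$. Thus $S(q)/\min_{\mathcal P_\alpha(B)}S=\rho(q/B)$ on $\mathcal E$. The argument above used only $\sum_ip_i\le1$, so it applies to $p=q/B$. □

### A.4 Proof of Theorem 2

Let $q^\star$ minimize $S$ over $K$, with value $S^\star$. Define
$$\Phi(x):=\min_{q\in K}\sum_i\frac{x_i^2}{q_i},\qquad b_i:=\frac{y_i}{\hat q_i},\qquad t_i:=\frac{q_i^\star}{\hat q_i}.$$
For random variables $F_i$, write
$$\langle F\rangle:=\mathbb E\sum_i\frac{a_i}{q_i^\star S^\star}F_i.$$
The weights in this average are deterministic and sum to one. Put $\mu=\langle t\rangle=\mathbb ES(\hat q)/S^\star$ and $\nu=\langle X^2t\rangle=\mathbb E\Phi(y)/S^\star$. Both are finite and positive because $K$ is compact in $(0,\infty)^n$.

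**First-order optimality** Since $K$ is convex, the directional derivatives at $\hat q$ are nonnegative. That is,
$$\sum_ib_i^2q_i\le\sum_ib_i^2\hat q_i=\Phi(y)\qquad\text{for all }q\in K.\tag{A.8}$$
Taking $q=q^\star$ gives
$$\langle X^2t^2\rangle\le\nu.\tag{A.9}$$
Also $x_i^2/q_i\ge2b_ix_i-b_i^2q_i$. Sum over $i$, use (A.8) and $\Phi(y)=\sum_ib_iy_i$, and minimize over $q$. This gives, for every $x$,
$$\Phi(x)\ge\Phi(y)+2\sum_ib_i(x_i-y_i).\tag{A.10}$$

**Fitting the design costs one degree of freedom** Let $\tilde g$ be an independent copy of the probes. For $s\in(0,1)$, put $g'=\sqrt{1-s}\,g+\sqrt s\,\tilde g$, with combined scores $y_i'=r_iX_i'$. Since $y'$ has the same law as $y$, taking expectations in (A.10) at $x=y'$ gives
$$\mathbb E\sum_ib_ir_iD_i(s)\le0,\qquad D_i(s):=\frac2s\,\mathbb E[X_i'-X_i\mid g].$$

The Euclidean norm on $\mathbb R^k$ is Lipschitz, and away from zero it is smooth with Laplacian $(k-1)/\|\cdot\|$. Taylor expansion at $\xi_i\ne0$ therefore gives
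$$D_i(s)\to\frac{k-1}{X_i}-X_i\qquad\text{as }s\downarrow0.$$
Jensen's inequality gives $\mathbb E[X_i'\mid g]\ge\sqrt{1-s}\,X_i$, so $D_i(s)\ge-2X_i$. Since $b_ir_i=a_iX_i/\hat q_i$, the integrands have an integrable lower bound that does not depend on $s$. Fatou's lemma yields $\mathbb E\sum_i(a_i/\hat q_i)(k-1-X_i^2)\le0$, which is
$$\nu\ge(k-1)\mu.\tag{A.11}$$

**Combining the two inequalities** We have $\mathbb E(X+(k-2)/X)^2=4k-6$. For $k\ge3$ this follows from $\mathbb EX^{-2}=1/(k-2)$, and for $k=2$ it is $\mathbb EX^2=2$. By Cauchy–Schwarz and (A.9),
$$\big(\nu+(k-2)\mu\big)^2=\Big\langle Xt\,\Big(X+\frac{k-2}X\Big)\Big\rangle^2\le(4k-6)\,\nu.$$
The function $x\mapsto(x+(k-2)\mu)^2/x$ is increasing for $x>(k-2)\mu$. By (A.11),
$$\frac{(2k-3)^2\mu}{k-1}\le\frac{(\nu+(k-2)\mu)^2}\nu\le2(2k-3).$$
Thus $\mu\le(2k-2)/(2k-3)$. □

### A.5 Proof of Corollary 1

We use the following estimate, uniformly over $q\in\mathcal P_\alpha(B)$:
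$$|\mathcal R(q)-\widetilde{\mathcal R}(q)|=O\big(\|v\|/B+B^{-3/2}\big).\tag{A.12}$$
It is due to Anonymous (2027, Corollary A.1 and Proposition 9). We include a short proof for completeness.

Let $W_i$ be the inclusion indicators and $\delta_i=W_i/q_i-1$. Put
$$\gamma=\frac1n\sum_i\delta_i\nabla\ell(Z_i;\hat\theta),\qquad D=\frac1n\sum_i\delta_i\nabla^2\ell(Z_i;\hat\theta),\qquad\bar\delta=\frac1n\sum_i\delta_i.$$
Since $q_i\ge cB/n$, each sum has independent centered terms of norm $O(1/B)$ and total variance $O(1/B)$, with the Frobenius norm for $D$. For independent centered vectors in a Hilbert space, Rosenthal's inequality (Pinelis, 1994) states that
$$\mathbb E\Big\|\sum_iY_i\Big\|^8\le C\Big[\Big(\sum_i\mathbb E\|Y_i\|^2\Big)^4+\sum_i\mathbb E\|Y_i\|^8\Big]$$
with $C$ universal. All three sums therefore have $L^8$ norm $O(B^{-1/2})$.

Let $\Delta$ be the retrained parameter minus $\hat\theta$. The sampled objective is $\lambda$-strongly convex and has gradient $\gamma$ at $\hat\theta$, so $\|\Delta\|\le\|\gamma\|/\lambda$. Expanding its stationarity equation gives
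$$\|\gamma+H\Delta\|\le\|D\|\|\Delta\|+\tfrac G2(1+\bar\delta)\|\Delta\|^2.$$
By Hölder's inequality, $\Delta=-H^{-1}\gamma+e$ with $\|e\|_{L^2}=O(1/B)$.

Now expand $F_{\rm val}(\hat\theta+\Delta)$ to second order and average over $W$. The linear term is $v^\top\mathbb Ee=O(\|v\|/B)$. The quadratic term is $\frac1{2n^2}\sum_i(1/q_i-1)a_i+O(B^{-3/2})$. The remainder is $O(\mathbb E\|\Delta\|^3)=O(B^{-3/2})$. This proves (A.12).

By (1), (A.12) and Theorem 2, the excess risk is at most
$$\frac{S^\star}{2n^2(2k-3)}+O\big(\|v\|/B+B^{-3/2}\big).$$
The uniform design is feasible, so $S^\star\le n^2\bar a/B$. □

### A.6 Proofs of Propositions 2 and 3

**Proof of Proposition 2** Replacing $\hat\theta$ by $\theta^\circ$ changes each $g_l$ by $O(\sqrt m\,\|\hat\theta-\theta^\circ\|)=o(1)$. The central limit theorem gives the first claim.

By Skorokhod's theorem, couple the $g_l$ with Gaussian probes $g_l'$ so that
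$$\epsilon_m:=\Big(\sum_l\|V^{-1/2}(g_l-g_l')\|^2\Big)^{1/2}\to0\quad\text{almost surely}.$$
Let $y'$ and $p'$ be the scores and design built from $g'$. Then $|y_i-y_i'|\le\epsilon_mr_i$, and hence
$$\|p-p'\|_1\le\frac{2\epsilon_mT}{\sum_jy_j'}.$$
This also holds when $y=0$, since the right side is then at least $2$.

Jensen's inequality gives $\mathbb E[T/\sum_jy_j']\le\mathbb EX^{-1}<\infty$, uniformly over training sets. So $\|p-p'\|_1\to0$ in probability, and also in mean because it is bounded. The floor and the bound on $r_i$ give $|\rho(p)-\rho(p')|\le(A/c)^2\|p-p'\|_1$. Finally, $\mathbb E\rho(p')\le C_k/(1-c)$ by Theorem 1. □

**Proof of Proposition 3** Fix an integer $b\ge2$. Take $V=I$, and let the influence vectors be $\pm e_1,\dots,\pm e_b$ together with $n-2b$ zeros. Then $T=2b$, and the variables $X_j=|g^\top e_j|$ are independent. Put $Y=X_2+\dots+X_b$.

Normalization forces $\kappa\le1/\sum_jy_j\le1/(2Y)$. The example with influence vector $e_1$ therefore receives probability at most $1/n+X_1/(2Y)$. By symmetry,
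$$\mathbb E\rho(p)\ge\frac1{2b}\,\mathbb E\Big[\Big(\frac1n+\frac{X_1}{2Y}\Big)^{-1}\Big].$$
Given $Y$, the conditional expectation on the right is asymptotic to $2Yf(0)\log n$. Fatou's lemma gives
$$\liminf_{n\to\infty}\frac{\mathbb E\rho(p)}{\log n}\ge\frac{f(0)\,\mathbb EY}b=\frac2\pi\cdot\frac{b-1}b.$$
Letting $b\to\infty$ completes the proof. □
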